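\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Gb}{\Gamma^{\rm b}}
\newcommand{\Gc}{\Gamma^{\rm c}}
\newcommand{\LSS}{{\rm LSS}}

\title{Consistent lotteries on the core of games \\ with discrete side payment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we classify consistent solutions of cooperative games in which worths and payoffs are integers and the set of potential players is infinite.
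A lottery solution draws an imputation at random.
We require the Davis and Maschler reduced game property, in the sense of conditional probabilities, and we require that two identical players who compete for a single unit both have a chance of receiving it.
On the class of games with a nonempty integer core, these conditions hold if and only if the solution minimizes $\sum_i f(x_i)$ over the core, for a fixed function $f$ with values in an ordered abelian group, and breaks ties with product weights.
Independence of irrelevant alternatives is not assumed; it is forced by the indivisibility of money.
The same minimization formula holds for set-valued solutions that also have the reconfirmation property.
Adding an equal split axiom and invariance with respect to the origin and the unit of money leaves only the decreasingly minimal solution, the increasingly maximal solution, and subsolutions of the least squares solution.
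On convex games we obtain an explicit classification under the converse reduced game property, in which the core and the Lorenz stable set are the two extreme supports.
\end{abstract}

\section{Introduction}
A solution of cooperative games is consistent if it gives the same recommendation after some players have left with their payoffs.
The standard form of this requirement is the reduced game property of Davis--Maschler \cite{DM}.
With real payoffs it is shared by very different solutions, such as the prenucleolus (Sobolev \cite{Sobolev}), the core (Peleg \cite{Peleg}), and, in convex games, the egalitarian solution of Dutta--Ray \cite{DR} (Dutta \cite{Dutta}).

Axiomatic studies of egalitarianism therefore rely on further assumptions.
For example, Dutta \cite{Dutta} and Calleja et al.\ \cite{CLS} combine consistency with a prescribed solution for two-person games, and Arin et al.\ \cite{AKV03} assume continuity and independence of irrelevant core allocations.
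Outside convex games there are several competing egalitarian selections from the core, notably the two lexicographic solutions and the least squares solution \cite{AI,AKV08,HPP}.

Otsuka \cite{Otsuka} took up these questions for games with discrete side payment, where worths and payoffs are integers.
Using the theory of decreasing minimization of Frank--Murota \cite{FM}, he proved that the Lorenz stable set of convex games has the reduced game property and its converse, and he noted that the core has both properties too.
This leaves open which other solutions are consistent, and why one should arrive at these two.
The question has a feature that is absent with real payoffs.
Two identical players cannot share one unit equally, so an impartial solution must either keep both outcomes or draw lots.
(For a deterministic approach based on the Shapley value, see Czarnecki et al.\ \cite{CKSS}.)

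In this paper we show that this single tie determines the form of the whole solution.
We say that a solution has the \emph{tie property} if neither of two identical players is excluded from winning a single contested unit.
All solutions considered are individually rational, and the set of potential players is infinite.
We obtain the following results.
\begin{enumerate}
\item On games with a nonempty integer core, a lottery solution has the reduced game property and the tie property if and only if it minimizes a sum $\sum_i f(x_i)$ over the core and draws a minimizer with probability proportional to $\prod_i w_i(x_i)$ (Theorem~\ref{th:main}).
Here $f$ takes values in an ordered abelian group, and neither $f$ nor the weights $w_i$ depend on the game.
Corollary~\ref{co:set} is the version for set-valued solutions with the reconfirmation property.
\item If, in addition, ties are broken by a fair coin and the solution is translation covariant, then it is the uniform lottery on the core (Corollary~\ref{co:uniform}).
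\item Among the solutions in item 1, suppose that identical players split two units equally and that the support respects changes of the origin and the unit of money.
Then the support is the decreasingly minimal solution, the increasingly maximal solution, or a subsolution of the least squares solution (Theorem~\ref{th:three}).
\item For solutions defined only on convex games, the reduced game property, its converse, and the tie property give the same representation with a real convex function $f$ (Theorem~\ref{th:convex}).
If the support also respects changes of the origin, it is the core or the Lorenz stable set (Corollary~\ref{co:two}).
\end{enumerate}
The first result has no direct analogue for real payoffs.
There the nucleolus is anonymous and consistent on balanced games, but it does not optimize a fixed function over the core.

Several ideas in the paper have earlier sources.
Consistency leads to separable objectives in apportionment (Balinski--Young \cite{BY}) and bargaining (Lensberg \cite{Lensberg}).
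The closest work with lotteries is that of Moulin--Stong \cite{MS}, who classify consistent random rationing of indivisible units under additional composition and monotonicity axioms.
Realizing a given game as a reduced game of a larger one is the method of \cite{Sobolev,Peleg,HS}.
Our first step derives the choice axiom of Luce \cite{Luce}, which Cerreia-Vioglio et al.\ \cite{Canon} showed to mean optimization followed by weighted tie-breaking.
Our last step is an ordered group argument of the kind used for scoring rules by Pivato \cite{Pivato}; product menus play a related role in Sandomirskiy et al.\ \cite{SSTW}.
Item 3 resembles the joint characterization of leximin, leximax and utilitarianism by Deschamps--Gevers \cite{DG}.
The new point here is that the choice axiom, separability and a common objective all follow from the reduced game property and the tie property.

Sections~\ref{se:games} and~\ref{se:dca} contain the definitions and the known facts that we use.
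The main theorem is proved in Section~\ref{se:rgp} and applied to egalitarian solutions in Section~\ref{se:ega}.
Section~\ref{se:crgp} deals with convex games.

\section{Solutions in the discrete case}\label{se:games}

\subsection{Definition and Notation}
Fix an infinite set $U$ of potential players.
A \emph{game} is a pair $(N,v)$, often written $v$, where $N\subset U$ is finite and nonempty, $v\colon 2^N\to\Z$, and $v(\emptyset)=0$.
All payoff vectors are integral.
We write $x(S)=\sum_{i\in S}x_i$, denote the restriction of $x$ to $S$ by $x_S$, and denote the $i$-th unit vector by $\chi_i$.
A vector $x\in\Z^N$ is an \emph{imputation} if $x(N)=v(N)$ and $x_i\ge v(\{i\})$ for all $i$.
The \emph{core} is the finite set
\[
C(v)=\{x\in\Z^N \mid x(N)=v(N),\ x(S)\ge v(S)\ (\forall S\subseteq N)\}.
\]
Let $\Gb$ be the class of games with $C(v)\ne\emptyset$.
It contains the class $\Gc$ of \emph{convex} games, that is, games with supermodular $v$.

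We say that a set $B\subseteq\Z^N$ \emph{is a core} if $B=C(v)$ for some $v\in\Gb$.
A single point is a core.
If $B=C(v)$ and $B'=C(v')$ are cores on disjoint sets $N$ and $N'$, then $B\times B'$ is the core of the game $S\mapsto v(S\cap N)+v'(S\cap N')$.
A two-person game in $\Gb$ is convex and is determined by its core, which is its set of imputations.

\begin{definition}[Reduced game \cite{DM}]
For $x\in\Z^N$ and $\emptyset\ne S\subseteq N$, the game $(S,v^x_S)$ is given by $v^x_S(\emptyset)=0$, $v^x_S(S)=v(N)-x(N\setminus S)$, and
\[
v^x_S(T)=\max_{Q\subseteq N\setminus S}\{v(T\cup Q)-x(Q)\}\qquad(\emptyset\ne T\subsetneq S).
\]
\end{definition}

For $x\in C(v)$, comparing the defining inequalities gives
\begin{equation}\label{eq:section}
C(v^x_S)=\{y\in\Z^S\mid (y,x_{N\setminus S})\in C(v)\}.
\end{equation}
We call this set the \emph{section} of $C(v)$ on $S$ through $x$.
In particular, $v^x_S\in\Gb$.
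If $v$ is convex and $x\in C(v)$, then $v^x_S$ is convex.
Indeed, the maximum formula is then valid for all $T\subseteq S$, and partial maximization preserves supermodularity (cf.\ \cite{Dutta,Otsuka}).

\subsection{Lottery solutions and set-valued solutions}
Let $\Gamma$ be $\Gb$ or $\Gc$.
A \emph{lottery solution} $\mu$ on $\Gamma$ assigns to each $v\in\Gamma$ a probability distribution $\mu_v$ on the imputations of $v$.

\begin{definition}[Reduced game property]
A lottery solution has the \emph{reduced game property} if, whenever $\mu_v(x)>0$ and $\emptyset\ne S\subsetneq N$, we have $v^x_S\in\Gamma$ and $\mu_{v^x_S}$ is the conditional distribution, under $\mu_v$, of the payoffs of $S$ given that $N\setminus S$ receives $x_{N\setminus S}$.
\end{definition}

In other words, the distribution of the outcome does not change if the members of $S$ discard their payoffs and draw again in their reduced game.

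\begin{definition}[Tie property]
For $c\in\Z$, the \emph{tie game} of players $i,j$ at level $c$ is the two-person game with core $\{(c+1,c),(c,c+1)\}$.
A lottery solution has the \emph{tie property} if both points have positive probability in every tie game.
It has \emph{fair ties} if both always have probability $1/2$.
\end{definition}

Any lottery solution that treats interchangeable players symmetrically has fair ties.

\begin{lemma}\label{le:basic}
Let $\mu$ have the reduced game property.
Then $\mu_v$ is supported on $C(v)$.
Moreover, for $x\in C(v)$ and $\emptyset\ne S\subseteq N$ there is a number $\alpha\ge0$ such that
\begin{equation}\label{eq:rgp}
\mu_v(y,x_{N\setminus S})=\alpha\,\mu_{v^x_S}(y)\qquad(y\in C(v^x_S)).
\end{equation}
\end{lemma}
\begin{proof}
The first assertion is Peleg's argument \cite{Peleg}.
Let $\mu_v(x)>0$ and $\emptyset\ne T\subsetneq N$, and take $S=\{i,j\}$ with $i\in T$ and $j\notin T$.
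Since $x_S$ is an imputation of $v^x_S$, we have $x_i\ge v(T)-x(T\setminus\{i\})$.
For the second assertion, let $\alpha$ be the probability that $N\setminus S$ receives $x_{N\setminus S}$, and note that $v^x_S$ depends on $x$ only through $x_{N\setminus S}$.
\end{proof}

A \emph{set-valued solution} $\sigma$ on $\Gamma$ assigns to each $v\in\Gamma$ a nonempty set $\sigma(v)$ of imputations.
It has the tie property if it selects both core points in every tie game.
It has the reduced game property if $x\in\sigma(v)$ implies $v^x_S\in\Gamma$ and $x_S\in\sigma(v^x_S)$.
It has the \emph{reconfirmation property} (Hwang--Sudh\"olter \cite{HS}) if $x\in\sigma(v)$ and $y\in\sigma(v^x_S)$ imply $(y,x_{N\setminus S})\in\sigma(v)$.

\begin{remark}\label{re:uniform}
The last two properties together say that $\sigma(v^x_S)$ is the section of $\sigma(v)$ through $x$ for each $x\in\sigma(v)$.
They therefore hold if and only if the uniform lottery on $\sigma(v)$ has the reduced game property.
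Thus results for lotteries apply to set-valued solutions as well.
\end{remark}

\section{Majorization and M-convex sets}\label{se:dca}

\subsection{Separable objectives}
Let $G$ be the group of finitely supported functions $\Z\to\Z$.
For $x\in\Z^N$, define $h_x\in G$ by $h_x(p)=|\{i\in N\mid x_i=p\}|$.
Vectors $x$ and $y$ are \emph{value-equivalent} if $h_x=h_y$.
An element $x$ of a set $B\subseteq\Z^N$ is \emph{decreasingly minimal} (dec-min) if, for every $y\in B$ with $h_y\ne h_x$, the nonzero entry of $h_y-h_x$ with the largest index is positive.
It is \emph{increasingly maximal} (inc-max) if the same holds for the smallest index.

An \emph{ordered group} means an abelian group $A$ with a total order that is preserved by addition.
For $f\colon\Z\to A$ we put
\[
F(x)=\sum_{i\in N}f(x_i),\qquad \delta(p)=f(p+1)-2f(p)+f(p-1).
\]
The function $f$ is \emph{convex} if $\delta(p)\ge0$ for all $p$, and \emph{strictly convex} if $\delta(p)>0$ for all $p$.

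For $y,z\in\Z^N$ with $y(N)=z(N)$, let
\[
g(p)=\sum_{i\in N}\max(z_i-p,0)-\sum_{i\in N}\max(y_i-p,0).
\]
Then $g\in G$ and
\begin{equation}\label{eq:second}
g(p+1)-2g(p)+g(p-1)=h_z(p)-h_y(p).
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:parts}
F(z)-F(y)=\sum_{p\in\Z}g(p)\,\delta(p).
\end{equation}
The vector $y$ \emph{Lorenz-dominates} $z$ if $g\ge0$ and $g\ne0$.
This is equivalent to the usual definition by partial sums \cite{MOA}.
The \emph{Lorenz stable set} $\LSS(v)$ consists of the points of $C(v)$ that no point of $C(v)$ Lorenz-dominates.

\subsection{Minimization on an M-convex set}
The cores of convex games are exactly the finite M-convex sets \cite{Murota}.
In particular, a nonempty bounded set defined by bounds on the individual coordinates and a fixed total is the core of a convex game.
Any two points of an M-convex set are joined inside the set by \emph{unit transfers} $x\mapsto x+\chi_i-\chi_j$.
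We need two further facts.

\begin{theorem}[Murota {\cite[Chapter 6]{Murota}}]\label{th:local}
Let $v\in\Gc$ and let $f\colon\Z\to\R$ be convex.
A point $x\in C(v)$ minimizes $F$ over $C(v)$ if and only if no unit transfer from $x$ to a point of $C(v)$ decreases $F$.
The minimizers form an M-convex set.
\end{theorem}

\begin{theorem}[Frank--Murota \cite{FM}, Otsuka \cite{Otsuka}]\label{th:lss}
For $v\in\Gc$, the set $\LSS(v)$ is the set of dec-min elements of $C(v)$.
Its elements are value-equivalent, and they are exactly the $x\in C(v)$ for which there are no $i,j$ with $x_j\ge x_i+2$ and $x+\chi_i-\chi_j\in C(v)$.
\end{theorem}

\section{Reduced game property}\label{se:rgp}

\subsection{Main theorem}
\begin{definition}
Let $A$ be an ordered group, let $f\colon\Z\to A$, and let $w_i\colon\Z\to\R_{>0}$ for $i\in U$.
Denote by $\sigma_f(v)$ the set of minimizers of $F$ over $C(v)$.
The \emph{separable lottery} $\mu^{f,w}$ is supported on $\sigma_f(v)$ and is given there by
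\[
\mu^{f,w}_v(x)=\frac{\prod_{i\in N}w_i(x_i)}{\sum_{y\in\sigma_f(v)}\prod_{i\in N}w_i(y_i)}.
\]
\end{definition}

\begin{example}\label{ex:basic}
For $f=0$ the solution $\sigma_f$ is the core, and for $f(p)=p^2$ it is the \emph{least squares solution}.
Next let $A=G$, and let $f(p)$ be the indicator function of $\{p\}$, so that $F(x)=h_x$.
If $G$ is ordered by the sign of the last nonzero entry, then $\sigma_f(v)$ is the set of dec-min elements of the core.
The first nonzero entry gives the inc-max elements.
We call these the \emph{dec-min solution} and the \emph{inc-max solution}.
\end{example}

\begin{theorem}\label{th:main}
A lottery solution on $\Gb$ has the reduced game property and the tie property if and only if it is a separable lottery.
It has fair ties as well if and only if the weights $w_i$ can be chosen independently of $i$.
\end{theorem}

By Remark~\ref{re:uniform}, this gives the following statement, which does not mention lotteries.

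\begin{corollary}\label{co:set}
A set-valued solution on $\Gb$ has the reduced game property, the reconfirmation property and the tie property if and only if it equals $\sigma_f$ for some ordered group $A$ and some $f\colon\Z\to A$.
\end{corollary}

The ``if'' parts of Theorem~\ref{th:main} follow from (\ref{eq:section}).
If $x\in\sigma_f(v)$, then the minimizers in a section through $x$ are exactly the points of $\sigma_f(v)$ in that section, and the weights of the players who have left cancel.
In a tie game the two points have the same value of $F$, and they have the same weight if $w_i$ is independent of $i$.

For the converse, we first remove the bias in the tie games.
This step applies to both domains.

\begin{lemma}\label{le:fair}
Let $\mu$ be a lottery solution on $\Gb$ or $\Gc$ with the reduced game property and the tie property.
There are functions $\omega_i\colon\Z\to\R_{>0}$ such that the solution $\mu'$ defined by $\mu'_v(x)\propto\mu_v(x)/\prod_{i\in N}\omega_i(x_i)$ has the reduced game property and fair ties.
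\end{lemma}
\begin{proof}
Fix $c\in\Z$.
Let $\theta_{ij}\in(0,\infty)$ be the odds that $i$ receives $c+1$ in the tie game of $i,j$ at level $c$.
Consider the convex game on $\{i,j,k\}$ whose core consists of the three points $(c,c,c)+\chi_l$, and let $\pi_l$ be their probabilities.
By (\ref{eq:rgp}) we have $\pi_i=\theta_{ij}\pi_j$, and similarly for the other pairs.
Hence all $\pi_l$ are positive and $\theta_{ij}\theta_{jk}=\theta_{ik}$.
It follows that $\theta_{ij}=a_i(c)/a_j(c)$ for some positive numbers $a_i(c)$, $i\in U$.

Define $\omega_i$ by $\omega_i(0)=1$ and $\omega_i(c+1)=a_i(c)\omega_i(c)$.
Then $\mu'$ has fair ties.
Dividing by a product over the players preserves the support and (\ref{eq:rgp}), so $\mu'$ has the reduced game property.
\end{proof}

If $\mu'$ is separable, then so is $\mu$.
In Sections~\ref{su:luce}--\ref{su:proof} we therefore assume that $\mu$ is a lottery solution on $\Gb$ with the reduced game property and fair ties.
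We will show that it is separable with a common weight function.

\subsection{Independence of irrelevant core allocations}\label{su:luce}
In the next proof, two additional players compete for one unit, and the winner determines which of two games the others play.

\begin{lemma}\label{le:luce}
Let $(N,v),(N,v')\in\Gb$ satisfy $C(v')\subseteq C(v)$.
Then
\begin{equation}\label{eq:luce}
\mu_v(y)=\mu_v(C(v'))\,\mu_{v'}(y)\qquad(y\in C(v')).
\end{equation}
In particular, $\mu_v$ depends only on $C(v)$.
\end{lemma}
\begin{proof}
Note that $v(N)=v'(N)$.
Suppose first that $v(S)\le v'(S)\le v(S)+1$ for all $S$.
Take two players $k,l\notin N$, and define a game $V$ on $N\cup\{k,l\}$ by
\[
V(S)=V(S\cup\{l\})=v(S),\quad V(S\cup\{k\})=v'(S),\quad V(S\cup\{k,l\})=v(S)+1
\]
for $S\subseteq N$.
The core constraints for $N$, $\{k,l\}$, $\{k\}$ and $\{l\}$ force $(x_k,x_l)$ to be $(1,0)$ or $(0,1)$.
For $\emptyset\ne T\subsetneq N$, the worth of $T$ in the reduced game on $N$ is
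\[
\max\{v(T),v'(T)-1\}=v(T)\quad\mbox{or}\quad\max\{v(T),v'(T)\}=v'(T),
\]
respectively.
Thus the two reduced games are $v$ and $v'$, and
\[
C(V)=\bigl(C(v)\times\{(1,0)\}\bigr)\cup\bigl(C(v')\times\{(0,1)\}\bigr).
\]
By (\ref{eq:rgp}) there are $\alpha,\beta\ge0$ with $\alpha+\beta=1$ such that
\[
\mu_V(y,1,0)=\alpha\,\mu_v(y),\qquad \mu_V(y,0,1)=\beta\,\mu_{v'}(y).
\]
For $y\in C(v')$, both $(y,1,0)$ and $(y,0,1)$ lie in $C(V)$.
The reduced game on $\{k,l\}$ at these points is then a tie game, so $\alpha\mu_v(y)=\beta\mu_{v'}(y)$.
Summing over $y\in C(v')$ gives $\alpha\mu_v(C(v'))=\beta$.
Hence $\alpha>0$, and (\ref{eq:luce}) follows.

Relation (\ref{eq:luce}) is transitive along nested cores.
If $v\le v'$, we obtain it by passing through the games $v_m(S)=\min\{v(S)+m,v'(S)\}$ for $m=0,1,2,\dots$, whose cores all contain $C(v')$.
In general, put $v''=\max(v,v')$.
Then $C(v'')=C(v')$, so the case just proved gives $\mu_{v''}=\mu_{v'}$.
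Applying it again to $v\le v''$ completes the proof.
\end{proof}

From now on we write $\mu_B$ for the lottery on a core $B$.
For cores $B$ and $B'$ on disjoint sets of players, the sections of $B\times B'$ on these two sets are $B$ and $B'$.
Hence (\ref{eq:rgp}) gives
\begin{equation}\label{eq:product}
\mu_{B\times B'}(y,y')=\mu_B(y)\,\mu_{B'}(y').
\end{equation}

\subsection{Value-equivalent payoff vectors}
We want to compare two vectors without interference from the vectors that lie between them.
A pair of vectors need not be a core, but it becomes one when we add players who record the choice.

Let $x^1,\dots,x^s\in\Z^N$ have the same total, and let $M\ge1$ be an integer with $M\ge|x^a_i-x^b_i|$ for all $a,b,i$.
Introduce new players $(a,m)$ for $1\le a\le s$ and $1\le m\le M$.
The \emph{lift} $\xi^a$ of $x^a$ pays $x^a$ to $N$, one unit to each player $(a,m)$, and zero to each player $(b,m)$ with $b\ne a$.

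\begin{lemma}\label{le:lift}
For every nonempty $I\subseteq\{1,\dots,s\}$, the set $\{\xi^a\mid a\in I\}$ is a core.
\end{lemma}
\begin{proof}
Let $v(S)=\min_{a\in I}\xi^a(S)$, so that $\xi^a\in C(v)$ for $a\in I$.
Take any $x\in C(v)$.
If a coalition receives the same amount under all $\xi^a$ with $a\in I$, then so does its complement.
The two core constraints then force it to receive that amount under $x$.

The new players have nonnegative payoffs under $x$, and $(b,m)$ receives zero if $b\notin I$.
Each \emph{block} $\{(1,m),\dots,(s,m)\}$ receives one unit in total, so exactly one of its members receives it.
Let $(a,1)$ be this member in the first block; then $a\in I$.
The coalition $\{(a,m)\}\cup\{(b,1)\mid b\ne a\}$ receives one unit under every lift.
Thus $(a,m)$ receives one unit under $x$ for every $m$, and $x$ agrees with $\xi^a$ on the new players.

Finally, for $i\in N$ put $u_i=\max_b x^b_i$.
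The coalition $\{i\}\cup\{(b,m)\mid m\le u_i-x^b_i\}$ receives $u_i$ under every lift, and hence under $x$.
This gives $x_i=x^a_i$.
\end{proof}

\begin{proposition}\label{pr:key}
If $y$ and $z$ are value-equivalent elements of a core $B$, then $\mu_B(y)=\mu_B(z)$.
\end{proposition}
\begin{proof}
Assume that $y\ne z$.
By (\ref{eq:product}) we may add players with fixed payoffs, so we may assume that every integer between the smallest and the largest entry of $y$ occurs in $y$.
Regard the entries of $y$ as distinct tokens, and join two tokens when their values differ by one.
This graph is connected, so the transpositions along its edges generate all permutations of the tokens.
Consequently there is a sequence
\[
y=x^1,\ x^2,\ \dots,\ x^s=z
\]
in which each step exchanges two entries that differ by one.
The intermediate vectors need not belong to $B$.
Let $\xi^1,\dots,\xi^s$ be the lifts of this sequence.

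The set $\Delta_m$ of unit vectors on the $m$-th block is a core.
Any two of its points form the product of the core of a tie game with a point, so (\ref{eq:luce}) and (\ref{eq:product}) show that $\mu_{\Delta_m}$ is uniform.
Let $a\ne b$, and let $D$ be any core containing $x^a$ and $x^b$.
The core $D\times\Delta_1\times\dots\times\Delta_M$ contains the core $E_{ab}=\{\xi^a,\xi^b\}$.
By (\ref{eq:luce}) and (\ref{eq:product}), there is a number $\kappa\ge0$ such that
\begin{equation}\label{eq:compare}
\mu_D(x^a)=\kappa\,\mu_{E_{ab}}(\xi^a),\qquad \mu_D(x^b)=\kappa\,\mu_{E_{ab}}(\xi^b).
\end{equation}

First take $b=a+1$ and $D=\{x^a,x^{a+1}\}$.
This set is again the product of the core of a tie game with a point, so both of its elements have probability $1/2$.
By (\ref{eq:compare}), the lottery on $E_{a,a+1}$ is uniform.
Now apply (\ref{eq:luce}) to the core $\{\xi^1,\dots,\xi^s\}$.
Consecutive points have equal probabilities, so each point has probability $1/s$.
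Another application of (\ref{eq:luce}) shows that the lottery on $E_{1s}$ is uniform.
Then (\ref{eq:compare}) with $D=B$ gives $\mu_B(y)=\mu_B(z)$.
\end{proof}

It follows that $\mu$ is anonymous.
Indeed, let $B'$ be a copy of $B$ on a disjoint set of players, and write $y'$ for the copy of $y\in B$.
The points $(y,z')$ and $(z,y')$ of $B\times B'$ are value-equivalent, so
\[
\mu_B(y)\mu_{B'}(z')=\mu_B(z)\mu_{B'}(y').
\]
Summing over $z$ gives $\mu_B(y)=\mu_{B'}(y')$.
An arbitrary renaming is a composition of two such renamings.

\subsection{Proof of the main theorem}\label{su:proof}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Call a triple $(B,y,z)$ \emph{admissible} if $B$ is a core, $y,z\in B$, and $\mu_B(y)>0$.
Let $P\subseteq G$ be the set of all $h_z-h_y$ arising from admissible triples, and put
\begin{equation}\label{eq:rho}
\rho(h_z-h_y)=\mu_B(z)/\mu_B(y).
\end{equation}
We check that $\rho$ is well defined.
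Let $(B,y,z)$ and $(B',y',z')$ be admissible.
By anonymity we may assume that they have disjoint sets of players.
If $h_z-h_y=h_{z'}-h_{y'}$, then $(z,y')$ and $(y,z')$ are value-equivalent.
Proposition~\ref{pr:key} and (\ref{eq:product}) then show that the two ratios agree.

For any two such triples, $(B\times B',(y,y'),(z,z'))$ is also admissible.
Hence $P$ is closed under addition and
\begin{equation}\label{eq:mult}
\rho(d+d')=\rho(d)\rho(d')\qquad(d,d'\in P).
\end{equation}
The set $H=\{d\in P\mid\rho(d)>0\}$ contains $0$ and is closed under addition.
It is closed under negation, since $y$ and $z$ can be interchanged when both have positive probability.
Thus $H$ is a subgroup of $G$.

Let $G_\Q$ be the rational vector space of finitely supported functions $\Z\to\Q$.
Let $W$ be the span of $H$, and put $A=G_\Q/W$.
Let $\Lambda\subseteq A$ be the set of images of nonempty sums of positive rational multiples of elements of $P\setminus H$.
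We claim that $0\notin\Lambda$.
Otherwise, after clearing denominators, a nonempty sum of elements of $P\setminus H$ would belong to $H$.
This is impossible, because $\rho$ vanishes on such a sum by (\ref{eq:mult}).

By Zorn's lemma, $\Lambda$ is contained in a maximal subset $\Lambda'$ of $A\setminus\{0\}$ that is closed under addition and under multiplication by positive rationals.
If $\alpha\ne0$ and $\alpha\notin\Lambda'$, then maximality gives $\beta+t\alpha=0$ for some $\beta\in\Lambda'$ and some rational $t>0$, so that $-\alpha\in\Lambda'$.
Therefore $A$ is an ordered group whose set of positive elements is $\Lambda'$.

Let $e_p\in G$ be the indicator function of $\{p\}$, and let $f(p)$ be its image in $A$.
For an admissible triple, $F(z)-F(y)$ is the image of $h_z-h_y$.
It is zero if $\mu_B(z)>0$ and positive if $\mu_B(z)=0$.
Hence the support of $\mu_B$ is exactly the set of minimizers of $F$ over $B$.

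Finally, $\log\rho$ is additive on $H$.
It extends to a $\Q$-linear map on $W$, and then to a $\Q$-linear map $L\colon G_\Q\to\R$.
Put $w(p)=\exp L(e_p)$.
For $y,z$ in the support of $\mu_B$, equation (\ref{eq:rho}) becomes
\[
\frac{\mu_B(z)}{\mu_B(y)}=\frac{\prod_i w(z_i)}{\prod_i w(y_i)}.
\]
Thus $\mu$ is the separable lottery with objective $f$ and common weight function $w$.
\end{proof}

\subsection{Covariance and the nucleolus}
A lottery solution is \emph{translation covariant} if $\mu_{v+a}(x+a)=\mu_v(x)$ for all $a\in\Z^N$, where $(v+a)(S)=v(S)+a(S)$.
For real payoffs, covariance, anonymity and consistency single out the prenucleolus on the class of all games \cite{Sobolev}.
On $\Gb$ the corresponding requirements lead to a different solution.

\begin{corollary}\label{co:uniform}
The uniform lottery on the core is the only translation covariant lottery solution on $\Gb$ with the reduced game property and fair ties.
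\end{corollary}
\begin{proof}
The uniform lottery has these properties.
Conversely, write $\mu=\mu^{f,w}$ with a common weight function $w$.
The core $\{(p+1,p-1),(p,p)\}$ is a translate of the core of a tie game, so its two points are equally likely.
Thus $\delta(p)=0$ and $w(p+1)w(p-1)=w(p)^2$ for all $p$.
Both $F(x)$ and $\prod_i w(x_i)$ are therefore constant on every core.
\end{proof}

\begin{remark}\label{re:nucleolus}
No separable lottery stays close to the nucleolus, even in two-person games, where the nucleolus is the midpoint of the core.
Let $k\ge1$, $v(\{i\})=v(\{j\})=-5k$ and $v(\{i,j\})=0$.
If the event $|x_i|<k$ has probability at most $1/2$, the lottery misses the nucleolus by at least $k$ with probability at least $1/2$.
Otherwise, raise $v(\{i\})$ to $-k$.
The probability of this event does not decrease, while the payoff of $i$ in the nucleolus moves to $2k$.
In either case the error is at least one tenth of the surplus with probability at least $1/2$.
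\end{remark}

\begin{remark}
The tie property cannot be omitted from Theorem~\ref{th:main}.
Fix two players $1,2\in U$ and a linear order on the others.
Maximize the payoffs of the others lexicographically over the core.
If both $1$ and $2$ are present, choose the midpoint of the remaining section, rounded in favor of player $1$.
This deterministic solution has the reduced game property by (\ref{eq:section}), and it is not separable by Remark~\ref{re:nucleolus}.
\end{remark}

\section{Egalitarian solutions}\label{se:ega}
We now identify the egalitarian members of the family in Theorem~\ref{th:main}.

\subsection{Lorenz stable set}
A set-valued solution has the \emph{equal split property} if it selects only $(p,p)$ in every two-person game with core $\{(p-1,p+1),(p,p),(p+1,p-1)\}$.

\begin{proposition}\label{pr:lorenz}
For a solution $\sigma_f$ on $\Gb$, the following conditions are equivalent.
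\begin{enumerate}[(A)]
\item $\sigma_f$ has the equal split property.
\item $f$ is strictly convex.
\item $\sigma_f(v)\subseteq\LSS(v)$ for all $v\in\Gb$.
\end{enumerate}
Under these conditions $\sigma_f(v)=\LSS(v)$ for every convex game, and a separable lottery with objective $f$ and fair ties is uniform on this set.
\end{proposition}
\begin{proof}
Condition (A) says that $\delta(p)>0$ for all $p$, which is (B).
Equation (\ref{eq:parts}) shows that (B) implies (C), and (C) clearly implies (A).
For a convex game, all elements of $\LSS(v)$ are value-equivalent by Theorem~\ref{th:lss}, so they have the same value of $F$.
Since $\sigma_f(v)$ is a nonempty subset of $\LSS(v)$, the two sets coincide.
The last assertion follows from Proposition~\ref{pr:key}.
\end{proof}

\subsection{Three egalitarian solutions}
In nonconvex games the choice of $f$ matters.
We restrict it by two axioms concerning the measurement of money.

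\begin{definition}
A set-valued solution $\sigma$ is \emph{origin invariant} if $\sigma(v+\mathbf 1)=\sigma(v)+\mathbf 1$ for all $v$, where $\mathbf 1=(1,\dots,1)$.
It is \emph{unit invariant} if, for all $v$, all $x\in\Z^N$ and all integers $m\ge1$, the relation $mx\in\sigma(mv)$ implies $x\in\sigma(v)$.
\end{definition}

Unit invariance says that an allocation which is selected when smaller coins are available, but which does not use them, remains selected when they are withdrawn.
For real $r>0$, define $\varphi_r(p)=r^p$ if $r\ne1$, and $\varphi_1(p)=p^2$.

\begin{theorem}\label{th:three}
Let $\sigma$ be an origin invariant set-valued solution on $\Gb$ with the reduced game property, the reconfirmation property, the tie property and the equal split property.
Then one of the following holds.
\begin{enumerate}[(1)]
\item $\sigma$ is the dec-min solution.
\item $\sigma$ is the inc-max solution.
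\item There is a real number $r>0$ such that $\sigma(v)\subseteq\sigma_{\varphi_r}(v)$ for all $v\in\Gb$.
\end{enumerate}
If $\sigma$ is also unit invariant, then $r=1$ in case (3).
The dec-min, inc-max and least squares solutions have all six properties.
\end{theorem}
\begin{proof}
The three named solutions are of the form $\sigma_f$ with $f$ strictly convex (Example~\ref{ex:basic}).
Their comparisons between vectors with the same total are unchanged by adding $\mathbf 1$ and by multiplying by $m$.
Since $mC(v)\subseteq C(mv)$, they have all six properties.

Now let $\sigma$ be as in the statement.
By Corollary~\ref{co:set} and Proposition~\ref{pr:lorenz}, we have $\sigma=\sigma_f$ with $\delta(p)>0$ for all $p$.

\emph{Step 1.}
Let $a,b$ be positive integers.
We claim that the sign of $b\,\delta(p+1)-a\,\delta(p)$ does not depend on $p$.
Let $y$ consist of $b$ pairs $(1,1)$ followed by $a$ pairs $(-1,1)$.
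Let $z$ consist of $b$ pairs $(0,2)$ followed by $a$ pairs $(0,0)$.
Then
\[
F(z+p\mathbf 1)-F(y+p\mathbf 1)=b\,\delta(p+1)-a\,\delta(p).
\]
By Lemma~\ref{le:lift}, the lifts of $y$ and $z$ form a core.
The new players contribute equally to $F$ at the two lifts, also after a translation by $p\mathbf 1$.
The claim follows from origin invariance applied to this core.
Consequently
\[
r=\sup\{a/b\mid a,b\in\Z,\ a\ge0,\ b\ge1,\ a\,\delta(p)\le b\,\delta(p+1)\}\in[0,\infty]
\]
is independent of $p$.

\emph{Step 2.}
Suppose that $r=\infty$.
Then $\delta(p+1)>m\,\delta(p)$ for all integers $m$ and $p$.
Let $y,z$ be points of a core that are not value-equivalent.
By (\ref{eq:parts}), $F(z)-F(y)$ has the sign of the last nonzero entry of $g$.
By (\ref{eq:second}), this entry equals the last nonzero entry of $h_z-h_y$.
Hence (1) holds.
If $r=0$, then $\delta(p)>m\,\delta(p+1)$ for all $m$ and $p$, and the same argument with first nonzero entries gives (2).

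Suppose that $0<r<\infty$.
Then every $\delta(p)$ lies in the subgroup $A_0$ of elements $\alpha$ such that $-m\delta(0)\le\alpha\le m\delta(0)$ for some integer $m$.
For $\alpha\in A_0$, let $a_b$ be the largest integer with $a_b\,\delta(0)\le b\alpha$, and put $\lambda(\alpha)=\lim_{b\to\infty}a_b/b$.
This is the usual order-preserving homomorphism $\lambda\colon A_0\to\R$ with $\lambda(\delta(0))=1$.
The definition of $r$ gives $\lambda(\delta(p+1))=r\lambda(\delta(p))$, so $\lambda(\delta(p))=r^p$.
By (\ref{eq:parts}),
\[
\sum_p g(p)r^p>0\quad\Longrightarrow\quad F(z)>F(y).
\]
The second difference of $\varphi_r$ at $p$ is a positive constant times $r^p$.
By (\ref{eq:parts}) again, the inequality on the left means that $\sum_i\varphi_r(z_i)>\sum_i\varphi_r(y_i)$.
Hence (3) holds.

\emph{Step 3.}
Suppose that (3) holds with $r>1$, and write $\Phi(x)=\sum_i r^{x_i}$.
Consider the following vectors, in which the last pair is repeated $M$ times:
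\[
y=(2,0;\ 1,-1;\ \dots;\ 1,-1),\qquad z=(3,-1;\ 0,0;\ \dots;\ 0,0).
\]
Let $v(S)=\min\{y(S),z(S)\}$, and let $x\in C(mv)$.
Each $x_i$ lies between $my_i$ and $mz_i$.
All entries of $z-y$ are $\pm1$, and $x_i+x_j=m(y_i+y_j)$ whenever the $i$-th and $j$-th entries have opposite signs.
It follows that
\[
C(mv)=\{my+t(z-y)\mid t=0,1,\dots,m\}\qquad(m\ge1).
\]
Since $r+r^{-1}>2$, we can fix $M$ so large that $\Phi(z)<\Phi(y)$.
Then $y\notin\sigma(v)$.
On the other hand, for large $m$,
\[
\Phi(my)=r^{2m}+1+M(r^m+r^{-m})<r^{2m+1},
\]
and every other point of $C(mv)$ has first coordinate at least $2m+1$.
Thus $\sigma(mv)=\{my\}$, and $\sigma$ is not unit invariant.
For $r<1$, the same argument applies to $-y$ and $-z$.
\end{proof}

\begin{remark}
The inclusion in (3) allows for further tie-breaking.
For example, $f(p)=(p^2,p^3)$, with the lexicographic order on $\Z^2$, gives a solution with all six properties.
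Also, real-valued objectives do not suffice in Theorem~\ref{th:main}.
If $\sigma_f$ is the dec-min solution, the cores of Step 1 give $\delta(1)>a\,\delta(0)>0$ for every positive integer $a$.
\end{remark}

\section{Converse reduced game property}\label{se:crgp}
The games in Lemmas~\ref{le:luce} and~\ref{le:lift} need not be convex, so the proof of Theorem~\ref{th:main} does not apply to solutions defined only on $\Gc$.
We treat this domain by means of the converse reduced game property, the second property studied in \cite{Otsuka}.

\begin{definition}[Converse reduced game property \cite{Peleg}]
A set-valued solution $\sigma$ on $\Gc$ has the \emph{converse reduced game property} if the following holds for all $(N,v)\in\Gc$ with $|N|\ge2$ and all $x\in\Z^N$ with $x(N)=v(N)$.
If $v^x_S\in\Gc$ and $x_S\in\sigma(v^x_S)$ for every two-element set $S\subseteq N$, then $x\in\sigma(v)$.
A lottery solution has this property if its support does.
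\end{definition}

\subsection{Classification in convex games}
\begin{theorem}\label{th:convex}
For a lottery solution $\mu$ on $\Gc$ with the reduced game property and the tie property, the following conditions are equivalent.
\begin{enumerate}[(A)]
\item $\mu$ has the converse reduced game property.
\item In every two-person game with core $\{(p+1,p-1),(p,p)\}$, the point $(p,p)$ has positive probability.
\item $\mu$ is the restriction to $\Gc$ of a separable lottery with a convex objective $f\colon\Z\to\R$.
\end{enumerate}
Every solution as in (C) has the reduced game property and the tie property.
\end{theorem}
\begin{proof}
The last assertion holds because reduced games of convex games at core points are convex.

(C) $\Rightarrow$ (A).
Suppose that $x_S\in\sigma_f(v^x_S)$ for all pairs $S$.
Then $x\in C(v)$ by the argument of Lemma~\ref{le:basic}.
By (\ref{eq:section}), no unit transfer within the core decreases $F$ at $x$.
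Hence $x\in\sigma_f(v)$ by Theorem~\ref{th:local}.

(A) $\Rightarrow$ (B).
To simplify the notation, subtract $p-1$ from all payoffs.
For players $i,j,k$, consider the M-convex set
\[
\{(0,1,1),\ (1,1,0),\ (1,0,1),\ (2,0,0)\},
\]
which is defined by $0\le x_i\le2$, $0\le x_j,x_k\le1$ and $x_i+x_j+x_k=2$.
Each two-person section through $(0,1,1)$ is a single point or the core of a tie game.
By (A), this point has positive probability.
By the tie property and (\ref{eq:rgp}), so does $(1,1,0)$.
The section on $\{i,j\}$ through $(1,1,0)$ is $\{(2,0),(1,1)\}$, and (B) follows from (\ref{eq:rgp}).

(B) $\Rightarrow$ (C).
By Lemma~\ref{le:fair} we may assume that ties are fair.
We construct a separable lottery $\nu$ and prove that $\mu=\nu$ in three steps.

\emph{Step 1: two-person games with surplus one.}
Let $\theta_{ij}(p,q)\in[0,\infty]$ be the odds that $i$ receives $p+1$ in the game on $\{i,j\}$ with core $\{(p+1,q),(p,q+1)\}$.
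We have $\theta_{ij}(p,p)=1$, and $\theta_{ij}(p,p-1)<\infty$ by (B).
For distinct $i,j,k$, we claim that
\begin{equation}\label{eq:odds}
\theta_{ik}(p,s)=\theta_{ij}(p,q)\,\theta_{jk}(q,s)
\end{equation}
whenever both factors on the right are finite.
Consider the convex game whose core consists of the three points $(p,q,s)+\chi_l$, and let $\pi_l$ be their probabilities.
By (\ref{eq:rgp}), $\pi_i=\theta_{ij}(p,q)\pi_j$ and $\pi_j=\theta_{jk}(q,s)\pi_k$.
Hence $\pi_k>0$ and $\theta_{ik}(p,s)=\pi_i/\pi_k$, which proves (\ref{eq:odds}).

Taking $s=p-1$ and $q\in\{p,p-1\}$ in (\ref{eq:odds}) shows that $\tau_p=\theta_{ij}(p,p-1)$ does not depend on $i$ or $j$.
By induction,
\begin{equation}\label{eq:tau}
\theta_{ij}(p,q)=\tau_p\tau_{p-1}\cdots\tau_{q+1}<\infty\qquad(p\ge q).
\end{equation}
We denote this number by $\theta(p,q)$.
Choose $f\colon\Z\to\R$ and $w\colon\Z\to\R_{>0}$ recursively so that
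\[
\left(\delta(p),\ \frac{w(p+1)w(p-1)}{w(p)^2}\right)=
\begin{cases}(0,\tau_p)&(\tau_p>0),\\ (1,1)&(\tau_p=0).\end{cases}
\]
Then $f$ is convex.
The separable lottery $\nu=\mu^{f,w}$ has fair ties, satisfies (B), and has the same numbers $\tau_p$ as $\mu$.
Thus (\ref{eq:tau}) holds for $\nu$ too, and $\mu=\nu$ on two-person games with surplus at most one.

\emph{Step 2: all two-person games.}
We use induction on the surplus.
Let
\[
I=\{(x_i,x_j)\mid x_i\ge a,\ x_j\ge b,\ x_i+x_j=t\},\qquad t\ge a+b+2,
\]
and let $J$ be the corresponding core with total $t-1$.
By the induction hypothesis, $\mu_J=\nu_J$.
Choose $y$ with $\mu_J(y)>0$, and put $c=\min(y_i,y_j)$.
Add a player $k$, and consider
\[
B=(I\times\{c\})\cup(J\times\{c+1\}).
\]
This set is defined by bounds on the coordinates and a fixed total, so it is the core of a convex game $v$.
Let $\alpha$ be the probability under $\mu_v$ that $x_k=c+1$.

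For each $z\in I$, choose $l=l(z)\in\{i,j\}$ with $z_l>y_l$.
Then $z-\chi_l\in J$ and $z_l-1\ge c$.
The section of $B$ on $\{l,k\}$ through $(z,c)$ is $\{(z_l,c),(z_l-1,c+1)\}$.
Two applications of (\ref{eq:rgp}) give
\begin{equation}\label{eq:recursion}
\mu_v(z,c)=\theta(z_l-1,c)\,\mu_v(z-\chi_l,c+1)=\alpha\,\theta(z_l-1,c)\,\mu_J(z-\chi_l).
\end{equation}
In particular $\alpha>0$, since otherwise $\mu_v$ would vanish everywhere.
If $z=y+\chi_l$ with $y_l=c$, the right side of (\ref{eq:recursion}) equals $\alpha\mu_J(y)>0$.
Hence the event $x_k=c$ has positive probability, and (\ref{eq:rgp}) shows that $\mu_I(z)$ is proportional to $\theta(z_l-1,c)\mu_J(z-\chi_l)$.
The same argument, with the same $y$ and $l(z)$, applies to $\nu$.
Therefore $\mu_I=\nu_I$.

\emph{Step 3: all convex games.}
Let $v\in\Gc$.
If $\mu_v(x)>0$, then $x_S\in\sigma_f(v^x_S)$ for every pair $S$ by Step 2.
Hence $x\in\sigma_f(v)$, as in the proof of (C) $\Rightarrow$ (A).
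Now let $x,x'\in\sigma_f(v)$ differ by a unit transfer.
They lie on a common two-person section, on which $\mu_v$ and $\nu_v$ are multiples of the same lottery.
Thus $\mu_v(x)/\nu_v(x)=\mu_v(x')/\nu_v(x')$.
By Theorem~\ref{th:local}, the set $\sigma_f(v)$ is connected by unit transfers.
The ratio is therefore constant on it, and $\mu_v=\nu_v$.
\end{proof}

\subsection{The core and the Lorenz stable set}
The supports in Theorem~\ref{th:convex} have a simple description.
For $K\subseteq\Z$ and $v\in\Gc$, let $\sigma^K(v)$ be the set of $x\in C(v)$ for which there are no $i,j\in N$ and $p\in K$ with
\[
x_i<p<x_j,\qquad x+\chi_i-\chi_j\in C(v).
\]
We may think of $K$ as a set of poverty lines.
An allocation is rejected if a player above one of the lines could give a unit to a player below that line without leaving the core.
Clearly $\sigma^\emptyset$ is the core, and $\sigma^{\Z}=\LSS$ by Theorem~\ref{th:lss}.

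\begin{corollary}\label{co:two}
A set-valued solution on $\Gc$ has the reduced game property, the converse reduced game property, the reconfirmation property and the tie property if and only if it equals $\sigma^K$ for some $K\subseteq\Z$.
The only origin invariant solutions among these are the core and the Lorenz stable set.
\end{corollary}
\begin{proof}
By Remark~\ref{re:uniform} and Theorem~\ref{th:convex}, the solutions with these four properties are the $\sigma_f$ with $f$ real and convex.
Put $K=\{p\mid\delta(p)>0\}$; every subset of $\Z$ arises in this way.
A unit transfer from $j$ to $i$ does not decrease $F$ if $x_j\le x_i+1$.
Otherwise it decreases $F$ by $\sum_{x_i<p<x_j}\delta(p)$.
Hence $\sigma_f=\sigma^K$ by Theorem~\ref{th:local}.

We have $p\in K$ if and only if $\sigma^K$ selects only $(p,p)$ from the core $\{(p-1,p+1),(p,p),(p+1,p-1)\}$.
Origin invariance therefore forces $K+1=K$, that is, $K=\emptyset$ or $K=\Z$.
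Both of these solutions are origin invariant.
\end{proof}

\section{Conclusion}
In this paper, we have determined all lottery solutions with the reduced game property and the tie property on games with a nonempty integer core, assuming an infinite set of potential players.
They optimize one separable objective over the core and break the remaining ties with product weights.
Equal split and invariance axioms then lead to the dec-min, inc-max and least squares criteria.
On convex games, the converse reduced game property yields a family that runs from the core to the Lorenz stable set.
We have not settled whether every lottery solution on convex games with the reduced game property and the tie property is separable when condition (B) of Theorem~\ref{th:convex} fails.
Games with an empty integer core are also left for future study.

\end{document}
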